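\documentclass[letterpaper,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The Line Trapping Redundancy of\\ Long Projective Plane Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary code of the projective plane $\PG(2,q)$, $q=2^s$, is normally decoded with all $q^2+q+1$ lines as parity checks, although the lines have rank only $3^s+1$. We ask how many of the lines are really needed. We show that, as $s\to\infty$, a suitable basis of lines retains asymptotically its proportional share of the odd-degree checks of every set of at most $q^{13/12}$ variables, and of the degree-one checks of every set of at most $q+\sqrt q$ variables. For all set sizes below the minimum distance, this determines the asymptotic trapping redundancy of the code when the rows are required to be lines. It also shows that for all sufficiently large $s$ the stopping redundancy is exactly $3^s+1$, so that no redundant row is needed. With the same basis, two rounds of bit flipping correct $(1-o(1))q/2$ errors, and the minimum pseudoweight on the Gaussian channel is $(1-o(1))q$. The proofs combine dependent rounding in matroids, a stability theorem for sets of even type, and a count of the low-weight codewords.
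\end{abstract}

\textbf{Index Terms} Bit Flipping, LDPC Codes, Projective Geometry Codes, Stopping Redundancy, Trapping Redundancy, Trapping Sets.

\section{Introduction}

An iterative decoder works with a particular parity-check matrix, and its failures are tied to the stopping sets~\cite{di} and trapping sets~\cite{richardson} of that matrix. Such sets can be removed by adding rows. The number of rows required is measured by the stopping redundancy of Schwartz and Vardy~\cite{sv} and by the trapping redundancy of L\"andner, Hehn, Milenkovic, and Huber~\cite{lhmh}. Tsunoda and Fujiwara~\cite{tf} showed that the trapping redundancy of an $[n,k,d]$ code often equals $n-k$. The probabilistic bounds in~\cite{lhmh,tf} rely on uniformly random dual codewords, however, and these have weight about $n/2$.

As a sparse benchmark, the authors of~\cite{lhmh} used the line-point incidence matrix of the plane $\PG(2,q)$, $q=2^s$. For this matrix, the stopping distance and the minimum pseudoweight both equal $d=q+2$~\cite{kv,smvo}, and one round of bit flipping corrects $q/2$ errors~\cite{klf}. The matrix has $n=q^2+q+1$ rows and rank $3^s+1\approx n^{0.79}$, so that almost all of its rows are redundant. The usual proofs of its good properties depend on this redundancy, because they use the $q+1$ checks on each bit. In a basis of the rows, an average bit has only about $q^{0.585}$ checks. It is therefore natural to ask how many lines a decoder needs. Zhu and Chugg~\cite{zc} bounded the stopping redundancy of the code by $n$, and Liu, Lin, Ma, and Chen~\cite{llmc} showed that it is smaller than $n$. We know of no earlier determination of its value for long codes, nor of a study of the trapping redundancy with rows restricted to lines.

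We give three answers, each valid for all sufficiently large $s$. First, for $a\le q+1$ and $b\le a(q+2-a)$, the number of lines needed to define the code and to give every set of $a$ variables at least $b$ odd-degree checks is
\[
\max\left\{3^s+1,\ (1+o(1))\,\frac{b\,n}{a(q+2-a)}\right\}.
\]
Second, the stopping redundancy is exactly $3^s+1$. In fact, there is a basis of lines whose only stopping sets of size at most $q+\sqrt q$ are the supports of codewords. Third, the same basis asymptotically matches the guarantees of the complete matrix under bit-flipping and linear programming (LP) decoding. The required values of $s$ lie far beyond practical code lengths, and we give a weaker numerical bound for planes of moderate order.

The lines are selected by the swap rounding of Chekuri, Vondr\'ak, and Zenklusen~\cite{cvz}. The plan of combining a random basis with a count of the nearly extremal obstructions comes from work on thin spanning trees~\cite{agmos}. Our main geometric tool is a theorem of Sz\H{o}nyi and Weiner~\cite{sw}. The closest general result is code sparsification~\cite{kps}, which preserves all syndrome weights approximately with $(n-k)\,\mathrm{polylog}\,n$ weighted rows. It does not reach $n-k$ rows, and it does not control the degree-one checks.

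Section~\ref{sec:def} fixes the terminology and collects the geometric facts that we use. Section~\ref{sec:main} proves the main theorem and derives the two redundancies from it. Section~\ref{sec:dec} deals with decoding. Section~\ref{sec:comp} treats planes of moderate order and geometries of higher dimension, and Section~\ref{sec:concl} concludes.

\section{Definitions, Background, and Notation}\label{sec:def}

We first express trapping and stopping sets in terms of secants, and then recall two facts about the secants of a point set.

\subsection{Lines as Parity Checks}

Let $q=2^s$, and let $\cL$ be the set of the $n=q^2+q+1$ lines of $\PG(2,q)$. We identify binary vectors of length $n$ with sets of points. A set is \emph{even} if it meets every line in an even number of points. The even sets form the type-I projective geometry code $\cC_q$, for which~\cite{klf}
\[
r:=n-k=3^s+1,\qquad d=q+2.
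\]
An \emph{arc} is a set with no three collinear points. Since the plane contains hyperovals, it contains arcs of every size up to $q+2$~\cite{hirschfeld}.

For $B\subseteq\cL$, let $H_B$ be the matrix whose rows are the incidence vectors of the lines in $B$. We call $B$ \emph{spanning} if $H_B$ has rank $r$, that is, if $H_B$ is a possibly redundant parity-check matrix of $\cC_q$. A spanning set of $r$ lines is a \emph{basis}.

\begin{definition}
A line is an \emph{odd secant} of a point set $S$ if it meets $S$ in an odd number of points, and a \emph{unisecant} if it meets $S$ in exactly one point. The numbers of odd secants and unisecants of $S$ that belong to $B$ are denoted by $\beta_B(S)$ and $u_B(S)$. The subscript is dropped when $B=\cL$.
\end{definition}

A set $S$ is an $(a,b)$ \emph{trapping set} of $H_B$ if $|S|=a$ and $\beta_B(S)=b>0$. It is \emph{elementary} if, in addition, no line of $B$ contains three of its points. A non-empty set $S$ is a \emph{stopping set} if $u_B(S)=0$, and the smallest size of a stopping set is the \emph{stopping distance}. The \emph{stopping redundancy} $\rho(\cC_q)$ is the smallest number of rows of any parity-check matrix of $\cC_q$, made of lines or not, that has stopping distance $d$.

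\begin{definition}
The $(a,b)$ \emph{line trapping redundancy} $L_{a,b}(q)$ is the smallest size of a spanning set $B$ such that $H_B$ has no $(a,b')$ trapping set with $1\le b'<b$. The number $L^{(e)}_{a,b}(q)$ is defined in the same way for elementary trapping sets.
\end{definition}

These are the trapping redundancies of~\cite{lhmh} with the rows restricted to distinct lines. Without a restriction on the rows, the elementary problem is degenerate. The sum of all lines is the all-one vector, and a basis of $\cC_q^\perp$ containing this vector has no elementary trapping set with $a\ge3$.

\subsection{Unisecants and Odd Secants}

\begin{lemma}\label{lem:secants}
Every set $S$ of $a$ points satisfies $u(S)\ge a(q+2-a)$, with equality for arcs, and
\begin{equation}\label{eq:ub}
4u(S)\ge 3\beta(S)+a(q+2-a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $n_i$ lines meet $S$ in exactly $i$ points. The standard equations $\sum_i i\,n_i=a(q+1)$ and $\sum_i i(i-1)n_i=a(a-1)$ give
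\[
u(S)=a(q+2-a)+\sum_{i\ge3}i(i-2)n_i .
\]
The last sum vanishes for arcs, and it is always at least $3(\beta(S)-u(S))\ge0$.
\end{IEEEproof}

The second fact is the stability theorem of Sz\H{o}nyi and Weiner. The symbol $\triangle$ denotes symmetric difference.

\begin{lemma}[\cite{sw}]\label{lem:sw}
Let $q>16$ be even, and let $S$ be a point set of $\PG(2,q)$ with $\beta(S)<(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor)$. Then $S=E\triangle Z$, where $E$ is an even set, possibly empty, and $|Z|=\lceil\beta(S)/(q+1)\rceil$.
\end{lemma}

Note that for $q>16$ the lemma applies whenever $\beta(S)<q^{3/2}/2$, and that in this case $|Z|\le\sqrt q$.

\section{The Line Trapping Redundancy: A Probabilistic Approach}\label{sec:main}

In this section and the next, $m$ is an integer with $r\le m\le n$, and
\[
p=m/n,\qquad \gamma=p(q+1).
\]
Thus $\gamma$ is the average column weight of a matrix made of $m$ lines. Since $q(q+1)=n-1$ and $(3^s+1)(n-1)\ge3^s n$, we have
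\begin{equation}\label{eq:gamma}
\gamma\ge(3/2)^s\ge q^{0.584}.
\end{equation}
The proofs depend on the exponent in~\eqref{eq:gamma} being larger than $1/2$. All asymptotic statements refer to $s\to\infty$ and are uniform in $m$.

\subsection{An Ensemble of Spanning Sets}

Lines drawn independently need not span, in particular when $m=r$. We use instead the following result, which we state for constant marginals.

\begin{lemma}[{\cite[Theorem 1.1, Corollary 1.2, and Section 3]{cvz}}]\label{lem:cvz}
Suppose that the vector $(p,\dots,p)$ is a convex combination of incidence vectors of bases of a matroid. Then randomized swap rounding produces a random basis $B$ of the matroid such that, for every subset $F$ of the ground set, every $0<\eta\le1$, and every $\mu\ge p|F|$,
\begin{align}
P\{B\cap F=\emptyset\}&\le(1-p)^{|F|},\label{eq:miss}\\
P\{|B\cap F|\le(1-\eta)p|F|\}&\le \e^{-\eta^2p|F|/2},\label{eq:low}\\
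P\{|B\cap F|\ge(1+\eta)\mu\}&\le \e^{-\eta^2\mu/3}.\label{eq:up}
\end{align}
\end{lemma}

The spanning sets of $m$ lines are the bases of a matroid on $\cL$. Indeed, their complements are the independent sets of size $n-m$ in the dual of the row matroid of $H_\cL$, and hence the bases of a truncation of that dual. A Singer cycle is a collineation that permutes the $n$ lines in a single cycle~\cite{hirschfeld}. The images of one spanning $m$-set under its $n$ powers are spanning, and they cover every line exactly $m$ times. Lemma~\ref{lem:cvz} therefore applies with $p=m/n$.

We write $\cB_q(m)$ for the resulting ensemble of spanning sets of exactly $m$ lines. Swap rounding merges the $n$ images by at most $nm$ exchanges, each found by rank computations. The ensemble can thus be sampled in time polynomial in $n$.

\subsection{The Number of Small Even Sets}

A set of about $q$ points may have only about $q$ unisecants, of which $B$ retains about $\gamma$. When $m=r$, this is too few for a union bound over all such sets. By Lemma~\ref{lem:sw}, the sets in question are close to even sets, and we show next that small even sets are rare.

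Let $\cE$ be the family of even sets with at most $q+2\sqrt q$ points, including the empty set. For $E\in\cE$ and a point $x$, let $U(E,x)$ be the set of unisecants of $E\triangle\{x\}$. All of these lines pass through $x$, and $U(\emptyset,x)$ consists of all lines through $x$.

\begin{lemma}\label{lem:even}
We have $\ln|\cE|=O(s^2\sqrt q)$. Moreover, for large $s$, $|U(E,x)|\ge(q+1)/3$ for all $E\in\cE$ and all points $x$.
\end{lemma}

The proof recovers an even set from about $s\sqrt q$ of its points. Fingerprints of this kind are familiar from container bounds on the number of arcs~\cite{brn,nenadov}.

\begin{IEEEproof}
Let $E\in\cE$ be non-empty, so that $|E|\ge q+2$. If $x\notin E$, then every line through $x$ meets $E$ evenly, so $E$ splits into $|E|/2$ pairs, each collinear with $x$. At least $q+1-|E|/2\ge q/2-\sqrt q$ lines through $x$ miss $E$, and these belong to $U(E,x)$.

If $x\in E$, then every line $L$ through $x$ contains an odd number $j_L$ of other points of $E$, and
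\[
\sum_{L\ni x}(j_L-1)=|E|-q-2\le2\sqrt q .
\]
Hence at most $\sqrt q$ of these lines have $j_L\ge3$, and the others belong to $U(E,x)$. This proves the second claim. Let $Y_x$ be the set of points of $E\setminus\{x\}$ on the lines with $j_L\ge3$. For those lines $j_L\le\frac32(j_L-1)$, so that $|Y_x|\le3\sqrt q$.

For a point set $T$, define
\[
W_T(x)=\sum_{L\ni x}\left\lfloor\frac{|(L\cap T)\setminus\{x\}|}{2}\right\rfloor .
\]
Let $s$ be large, and form $T$ by keeping each point of $E$ independently with probability $s/\sqrt q$. For $x\notin E$, the value $W_T(x)$ is at least the number of the above pairs that lie in $T$. This number is binomial with mean at least $s^2/2$, so the Chernoff bound gives $P\{W_T(x)<s^2/4\}\le\e^{-s^2/16}$. For $x\in E$ we have $W_T(x)\le|T\cap Y_x|/2$, and $|T\cap Y_x|$ is binomial with mean at most $3s\le s^2/4$. Hence $P\{W_T(x)\ge s^2/4\}\le\e^{-s^2/12}$. Finally, Markov's inequality gives $P\{|T|>2s\sqrt q\}\le1/2+1/\sqrt q$.

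Since $n\e^{-s^2/16}\to0$, there is a set $T$ with
\[
|T|\le2s\sqrt q\qquad\text{and}\qquad E=\{x:\ W_T(x)<s^2/4\}.
\]
This set determines $E$, and therefore $|\cE|\le1+(n+1)^{2s\sqrt q}$.
\end{IEEEproof}

\subsection{Trapping Sets of a Random Spanning Set}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon\le1/2$, and draw $B$ from $\cB_q(m)$. With probability tending to one as $s\to\infty$,
\begin{align}
|\beta_B(S)-p\,\beta(S)|&\le\epsilon\,p\,\beta(S)&&\text{for all $S$ with }|S|\le q^{13/12},\label{eq:mainb}\\
|u_B(S)-p\,u(S)|&\le\epsilon\,p\,u(S)&&\text{for all $S$ with }|S|\le q+\sqrt q,\label{eq:mainu}
\end{align}
and every stopping set of $H_B$ with at most $q+\sqrt q$ points is even.
\end{theorem}

Note that the case $|S|=1$ shows that all column weights lie within $\epsilon\gamma$ of $\gamma$. Relative to the column weight, every small set therefore has almost the same number of odd-degree checks in $H_B$ as in the complete matrix. Some bound on $|S|$ is necessary when $m=r$, because a matrix with independent rows has syndromes of weight one. For $B=\cL$, the statement about stopping sets is contained in~\cite{sw}.

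\begin{IEEEproof}
Put $\eta=\epsilon/10$. Call a set $F$ of lines \emph{balanced} if $\big||B\cap F|-p|F|\big|\le\eta p|F|$. By~\eqref{eq:low} and~\eqref{eq:up}, a given $F$ is unbalanced with probability at most $2\e^{-\eta^2p|F|/3}$. Consider the following two collections.
\begin{itemize}
\item[(A)] The sets $U(E,x)$, for $E\in\cE$ and all points $x$. By Lemma~\ref{lem:even} and~\eqref{eq:gamma}, there are at most $\exp(O(s^2q^{1/2}))$ of them, and each has $p|F|\ge\gamma/3\ge q^{0.584}/3$.
\item[(B)] The sets $F$ with $|F|\ge q^{3/2}/8$ that consist of all odd secants, or of all unisecants, of a set of at most $q^{13/12}$ points. There are at most $\exp(O(sq^{13/12}))$ of them, and each has $p|F|\ge q^{1.084}/16$.
\end{itemize}
Since $1/2<0.584$ and $13/12<1.084$, all these sets are balanced with probability tending to one. Assume that they are, that $s$ is large, and that $|S|\le q^{13/12}$.

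Suppose first that $\beta(S)\ge q^{3/2}/2$. The odd secants of $S$ form a member of (B), which gives~\eqref{eq:mainb}. If $a=|S|\le q+\sqrt q$, then $a(q+2-a)\ge-q^{3/2}$, and~\eqref{eq:ub} yields $u(S)\ge q^{3/2}/8$. The unisecants then form a member of (B) as well. Hence~\eqref{eq:mainu} holds, and $S$ is not a stopping set.

Suppose now that $\beta(S)<q^{3/2}/2$. By Lemma~\ref{lem:sw}, $S=E\triangle Z$ with $E$ even and $z:=|Z|\le\sqrt q$. If $z=0$, then $S$ is even and all the counts in~\eqref{eq:mainb} and~\eqref{eq:mainu} vanish. Let $z\ge1$. To prove~\eqref{eq:mainb}, let $F$ be the set of odd secants of $S$, and put $F_x=U(\emptyset,x)$ for $x\in Z$. To prove~\eqref{eq:mainu}, observe that $|S|\le q+\sqrt q$ implies $E\in\cE$, let $F$ be the set of unisecants of $S$, and put $F_x=U(E,x)$.

In both cases, a line that misses $Z$ belongs neither to $F$ nor to any $F_x$. A line that meets $Z$ only in $x$ belongs to $F$ if and only if it belongs to $F_x$. A line with $i\ge2$ points in $Z$ belongs to at most $i$ of the sets $F_x$, and the sum of $i$ over all such lines is at most $z(z-1)$. Consequently, for every $A\subseteq\cL$,
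\begin{equation}\label{eq:split}
\Big|\,|A\cap F|-\sum_{x\in Z}|A\cap F_x|\,\Big|\le z^2 .
\end{equation}
Let $\Sigma=p\sum_{x\in Z}|F_x|$, so that $\Sigma\ge z\gamma/3$. By~\eqref{eq:gamma} we have $z\le\sqrt q\le\eta\gamma$, and thus $z^2\le3\eta\Sigma$. The sets $F_x$ belong to (A) and are balanced. Applying~\eqref{eq:split} with $A=B$ and with $A=\cL$, we obtain
\[
\big||B\cap F|-\Sigma\big|\le4\eta\Sigma,\qquad \big|p|F|-\Sigma\big|\le3\eta\Sigma .
\]
It follows that
\[
\big||B\cap F|-p|F|\big|\le\frac{7\eta}{1-3\eta}\,p|F|\le\epsilon\,p|F|,
\]
which proves~\eqref{eq:mainb} and~\eqref{eq:mainu}. Moreover, $|B\cap F|\ge(1-4\eta)\Sigma>0$, so $S$ is not a stopping set when $|S|\le q+\sqrt q$.
\end{IEEEproof}

\subsection{The Trapping and Stopping Redundancies}

\begin{theorem}\label{thm:L}
For every $0<\epsilon\le1$ there is an $s_0$ such that the following holds for $s\ge s_0$. If $1\le a\le q+1$ and $1\le b\le a(q+2-a)$, and if $\lambda=bn/(a(q+2-a))$, then
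\begin{equation}\label{eq:L}
\max\{3^s+1,\ \lambda\}\le L^{(e)}_{a,b}(q)\le L_{a,b}(q)\le\max\{3^s+1,\ \lceil(1+\epsilon)\lambda\rceil\}.
\end{equation}
The first two inequalities hold for every $s$.
\end{theorem}

Note that both redundancies equal $n-k$ exactly when $s\ge s_0$ and $(1+\epsilon)\lambda\le3^s+1$. The range of $b$ is complete, since an arc of size $a$ shows that no spanning set achieves $b>a(q+2-a)$.

\begin{IEEEproof}
Let $B$ be a spanning set without elementary $(a,b')$ trapping sets for $1\le b'<b$. Then $|B|\ge r$. Let $K$ be the image of a fixed arc of size $a$ under a uniformly random power of a Singer cycle. Since $a<d$, the arc $K$ is not a codeword, so it is an elementary trapping set of $H_B$. Hence $u_B(K)\ge b$. By Lemma~\ref{lem:secants}, the mean of $u_B(K)$ is $(|B|/n)\,a(q+2-a)$, and so $|B|\ge\lambda$. The middle inequality is immediate from the definitions.

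Let $m$ be the right-hand side of~\eqref{eq:L}. If $m\ge n$, then Lemma~\ref{lem:secants} shows that $B=\cL$ has the required property. Otherwise, Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$ provides a spanning set $B$ of $m$ lines such that every set $S$ of $a$ points has
\[
\beta_B(S)\ge u_B(S)\ge(1-\epsilon/2)\,\frac mn\,a(q+2-a)\ge(1-\epsilon/2)(1+\epsilon)\,b\ge b .
\]
This proves the upper bound.
\end{IEEEproof}

\begin{corollary}\label{cor:stop}
For all sufficiently large $s$, there is a basis of lines whose stopping sets of size at most $q+\sqrt q$ are precisely the non-zero codewords of weight at most $q+\sqrt q$. In particular,
\[
\rho(\cC_q)=n-k=3^s+1 .
\]
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $m=r$. Every non-zero codeword is a stopping set, and every parity-check matrix has at least $r$ rows.
\end{IEEEproof}

The next example shows that the choice of the basis matters.

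\begin{example}
For every $q\ge32$, some basis of lines has a stopping set of size four. Let $S$ consist of three collinear points $x_1,x_2,x_3$ and a point $y$ off their line. Let $A$ be the set of lines that are not unisecants of $S$. It suffices to show that $A$ is spanning, since $S$ is a stopping set for every basis contained in $A$.

If $A$ is not spanning, then some set $X$ that is not even has $\beta_A(X)=0$. Thus $\beta(X)\le u(S)\le4(q+1)$. By Lemma~\ref{lem:sw}, $X$ has the same odd secants as a set $Z$ with $1\le|Z|\le4$. A point of $Z\setminus S$ would lie on a line containing no other point of $S\cup Z$, and this line would be an odd secant of $Z$ in $A$. Hence $Z\subseteq S$. The three lines $yx_i$ belong to $A$ and must meet $Z$ evenly, which forces $Z=S$. But then the line through $x_1,x_2,x_3$ is an odd secant of $Z$ in $A$, a contradiction.
\end{example}

\section{Decoding with a Subset of the Lines}\label{sec:dec}

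We now show that the ensemble $\cB_q(m)$ also retains, asymptotically, the error-correction guarantees of the complete matrix.

\subsection{The Decoders and Their Guarantees}

One \emph{round of bit flipping} changes, simultaneously, every bit for which more than half of the checks are unsatisfied. A \emph{pseudocodeword} of $H_B$ is a non-negative real vector $\omega$, indexed by the points, such that
\begin{equation}\label{eq:cone}
\omega_x\le\omega(L\setminus\{x\})\qquad\text{for all }L\in B\text{ and }x\in L,
\end{equation}
where $\omega(X)=\sum_{x\in X}\omega_x$. On the binary symmetric channel, LP decoding corrects the error pattern $S$ if every non-zero pseudocodeword has less than half of its total mass on $S$~\cite{fwk}. The \emph{pseudoweight} of $\omega\ne0$ on the additive white Gaussian noise (AWGN) channel is $(\sum_x\omega_x)^2/\sum_x\omega_x^2$, and its minimum is at most $d$~\cite{zsf}.

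\begin{theorem}\label{thm:dec}
Fix $0<\epsilon\le1/2$, and draw $B$ from $\cB_q(m)$. With probability tending to one as $s\to\infty$, the matrix $H_B$ has the following properties.
\begin{enumerate}
\item Two rounds of bit flipping correct every pattern of at most $(1-\epsilon)q/2$ errors.
\item LP decoding corrects every such pattern.
\item Every non-zero pseudocodeword has AWGN pseudoweight at least $(1-\epsilon)q$.
\end{enumerate}
\end{theorem}

Note that for large $s$ a single basis satisfies Theorems~\ref{thm:main} and~\ref{thm:dec} together. The second round cannot be dropped when $m=r$. Some bit has at most $\gamma\approx(3/2)^s$ checks, and at most $\gamma/2+1$ errors make one round flip it wrongly.

\subsection{Analysis of the Decoders}

As in the analysis of expander codes~\cite{ss,fmssw}, we count the checks that a bit shares with the error pattern. Let $\deg(x)$ be the number of lines of $B$ through $x$, and let $f(S,x)$ be the number of those that meet $S\setminus\{x\}$. Put $h_a=\lceil s^2\sqrt a\,\rceil$.

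\begin{lemma}\label{lem:local}
Fix $0<\eta\le1$, and draw $B$ from $\cB_q(m)$. With probability tending to one, for every $a\ge1$ and every set $S$ of $a$ points, fewer than $h_a$ points $x$ satisfy
\begin{equation}\label{eq:exc}
f(S,x)>(1+\eta)pa+3h_a .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $h=h_a$, and fix $S$ and a set $X$ of $h$ points. Let $F$ be the set of lines that join a point of $X$ to a different point of $S$, so that $|F|\le ah$. Two points of $X$ lie on only one common line. If all points of $X$ satisfy~\eqref{eq:exc}, then
\[
|B\cap F|\ge h\big((1+\eta)pa+3h\big)-\binom h2\ge(1+\eta)(pah+h^2).
\]
By~\eqref{eq:up} with $\mu=pah+h^2$, this has probability at most $\exp(-\eta^2s^4a/3)$. There are at most $n^{a+h}=\exp(O(s^3a))$ pairs $(S,X)$ with $|S|=a$. The sum of the resulting bounds over $a\ge1$ tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}]
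Put $\eta=\epsilon/10$. We may assume that $s$ is large, that the conclusion of Lemma~\ref{lem:local} holds, and, by~\eqref{eq:low}, that $\deg(x)\ge(1-\eta)\gamma$ for all $x$.

Let $S$ be an error pattern of size $a$, with $1\le a\le(1-\epsilon)q/2$. A check on $x$ that misses $S\setminus\{x\}$ is unsatisfied exactly when $x\in S$. Hence bit $x$ is correct after one round whenever $f(S,x)<\deg(x)/2$. By~\eqref{eq:gamma} we have $h_a=o(\gamma)$, and therefore
\[
(1+\eta)pa+3h_a\le(1+\eta)(1-10\eta)\,\gamma/2+o(\gamma)<(1-\eta)\,\gamma/2 .
\]
The error pattern $S'$ left by the first round thus has fewer than $h_a$ points. Then $f(S',x)\le|S'|<\deg(x)/2$ for every $x$, and the second round leaves no error. This proves the first claim.

Let $\omega$ be a pseudocodeword of total mass one. Summing~\eqref{eq:cone} over the lines of $B$ through $x$ gives $\deg(x)\,\omega_x\le1$. Now let $S$ be any set of $a\ge1$ points. Summing~\eqref{eq:cone} over the unisecants of $S$ in $B$, each taken with its point in $S$, gives
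\[
\sum_{x\in S}\big(\deg(x)-f(S,x)\big)\,\omega_x\le\sum_{y\notin S}f(S,y)\,\omega_y .
\]
Each of the fewer than $h_a$ points $y$ that satisfy~\eqref{eq:exc} has $f(S,y)\,\omega_y\le\deg(y)\,\omega_y\le1$. Hence, with $y$ running over all points,
\[
(1-\eta)\gamma\,\omega(S)\le\sum_y f(S,y)\,\omega_y\le(1+\eta)pa+4h_a ,
\]
and it follows that
\begin{equation}\label{eq:mass}
\omega(S)\le(1+3\eta)\,\frac aq+\frac{9s^2\sqrt a}{\gamma}.
\end{equation}
For $a\le(1-\epsilon)q/2$, the right-hand side is at most $(1-7\eta)/2+o(1)<1/2$. This proves the second claim.

Order the entries so that $\omega_1\ge\dots\ge\omega_n$. Applying~\eqref{eq:mass} to the $a$ largest entries gives $\omega_a\le(1+3\eta)/q+9s^2/(\gamma\sqrt a)$. We multiply by $\omega_a$, sum over $a$, and use the Cauchy--Schwarz inequality to obtain
\[
\|\omega\|_2^2\le\frac{1+3\eta}{q}+\frac{9s^2\sqrt{1+\ln n}}{\gamma}\,\|\omega\|_2 .
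\]
By~\eqref{eq:gamma}, the number $v=\sqrt q\,\|\omega\|_2$ satisfies $v^2\le1+3\eta+o(1)\,v$, where the $o(1)$ term does not depend on $\omega$. Hence $v^2\le1+4\eta$, and the pseudoweight is $q/v^2\ge(1-\epsilon)q$.
\end{IEEEproof}

\section{Bases of Lines: Comparisons and Extensions}\label{sec:comp}

A direct union bound, without Lemmas~\ref{lem:sw} and~\ref{lem:even}, falls short of the minimum distance. In return, it applies to short codes and to geometries of any dimension.

\subsection{Planes of Moderate Order}

By~\eqref{eq:miss} and Lemma~\ref{lem:secants}, some basis of lines has stopping distance at least $\sigma$ whenever
\begin{equation}\label{eq:finite}
\sum_{a=1}^{\sigma-1}\binom na\left(1-\frac rn\right)^{a(q+2-a)}<1 .
\end{equation}
Table~\ref{tab} lists values of $\sigma$ that satisfy~\eqref{eq:finite}. For comparison, the usual bound for matrices without four-cycles is one more than the minimum column weight. For a basis, that bound cannot exceed $\lfloor\gamma\rfloor+1$.

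\begin{table}[ht]
\centering
\caption{Guaranteed stopping distance $\sigma$ of a well-chosen basis of lines.}\label{tab}
\begin{tabular}{|c|r|r|r|r|r|}
\hline
Plane & $n$ & $n-k$ & $\lfloor\gamma\rfloor+1$ & $\sigma$ & $d$\\
\hline
$\PG(2,32)$ & 1057 & 244 & 8 & 15 & 34\\
$\PG(2,64)$ & 4161 & 730 & 12 & 37 & 66\\
$\PG(2,128)$ & 16513 & 2188 & 18 & 87 & 130\\
$\PG(2,256)$ & 65793 & 6562 & 26 & 194 & 258\\
$\PG(2,1024)$ & 1049601 & 59050 & 58 & 887 & 1026\\
\hline
\end{tabular}
\end{table}

The lower bound of Theorem~\ref{thm:L} can be compared with the cases tabulated in~\cite{lhmh}. These are $(a,b)=(3,45)$ and $(8,80)$ for $q=16$, and $(3,93)$ and $(16,288)$ for $q=32$. Each has $b=a(q+2-a)$, so that $L^{(e)}_{a,b}(q)=n$. Lines can be saved only by letting $b$ decrease with the column weight, and Theorem~\ref{thm:L} shows that asymptotically there is no further loss.

\subsection{Geometries of Higher Dimension}

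For $M\ge3$, let $n$, $N$, and $r$ now denote the number of points, the number of lines, and the binary rank of the line-point incidence matrix of $\PG(M,q)$, $q=2^s$. Every point lies on $\Gamma=(q^M-1)/(q-1)$ lines. The code has minimum distance $(q+2)q^{M-2}=(1+o(1))\Gamma$~\cite{ckr}. A basis has at most $n\le2q^M$ lines, whereas $N\ge q^{2M-2}$.

\begin{proposition}
Fix $M\ge3$ and $0<\epsilon<1$. For all sufficiently large $s$, there is a basis $B$ of lines of $\PG(M,2^s)$ such that every set $S$ of $a\le(1-\epsilon)\Gamma$ points satisfies
\[
u_B(S)\ge(1-\epsilon)\,\frac rN\,a(\Gamma+1-a).
\]
In particular, the stopping distance of $H_B$ exceeds $(1-\epsilon)\Gamma$.
\end{proposition}

\begin{IEEEproof}
The collineation group is transitive on lines. Averaging one basis over the group shows that Lemma~\ref{lem:cvz} applies to the row matroid with $p=r/N$.

Fix a hyperplane and a line in it. The $q^{M-2}$ planes through this line that are not contained in the hyperplane partition the points outside the hyperplane. Restricted to those points, the lines of each such plane have rank at least $(3^s+1)-(q+1)\ge3^s/2$, for $s\ge2$. Hence $r\ge q^{M-2}3^s/2$, and
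\[
p\,\Gamma=\frac{r(q+1)}{n}\ge\frac14\left(\frac32\right)^s .
\]
Each point of $S$ lies on at least $\Gamma+1-a\ge\epsilon\Gamma$ unisecants. By~\eqref{eq:low}, the required inequality fails for $S$ with probability at most $\exp(-\epsilon^3a\,p\,\Gamma/2)$. There are at most $n^a=\exp(O(sa))$ sets of size $a$, so the total failure probability tends to zero.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We studied the trapping redundancy of the codes of $\PG(2,2^s)$ with lines as the only admissible checks, and determined it asymptotically for all set sizes below the minimum distance. For large $s$, a well-chosen basis of lines has stopping distance $q+2$, and its bit-flipping radius, LP decoding radius, and minimum AWGN pseudoweight are asymptotically optimal. These are worst-case guarantees, and they do not address performance in the waterfall region. It remains open to construct such a basis explicitly, to find the smallest $s$ from which Corollary~\ref{cor:stop} holds, and to decide whether, for large $s$, a basis can have minimum AWGN pseudoweight exactly $q+2$.

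\end{document}
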